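# The Generating Functions for Which T. Chan's Circulant Preconditioner Gives a Bounded Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrices generated by a nonnegative integrable function $f$ that is not zero almost everywhere, and let $C_n$ be T. Chan's circulant preconditioner. We ask when the preconditioned conjugate gradient method, in exact arithmetic, halves the energy norm of every initial error in a number of steps that is bounded in $n$. We prove that this happens if and only if $f$ satisfies Muckenhoupt's condition $\mathcal A_2$. Nothing is assumed about the smoothness, zeros or poles of $f$, or about outlying eigenvalues. If $f$ has Muckenhoupt constant $[f]<\infty$, then $O([f]^2\log(2/\delta))$ steps reduce the energy norm of the error by the factor $\delta$, for every $n$.

**Abbreviated Title.** Bounded Iteration Counts for Toeplitz Systems

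## 1 Introduction.

This paper concerns the conjugate gradient method for Hermitian positive definite Toeplitz systems $A_nx=b$, preconditioned by circulant matrices as Strang [20] proposed. One step costs $O(n\log n)$ operations. The whole solution to a fixed accuracy therefore has this cost when the number of steps stays bounded as $n$ grows. We study the preconditioner $C_n$ of T. Chan [8], the circulant nearest to $A_n$ in the Frobenius norm.

R. Chan and Strang [4] analysed Strang's method for positive generating functions $f$ in the Wiener class. R. Chan and Yeung [5] proved that $C_n$ gives a clustered spectrum and superlinear convergence for every positive continuous $f$. Jumps were treated in [22]. As long as $f$ lies between two positive constants, however, even the unpreconditioned method needs only a bounded number of steps. Preconditioning can change the order of the cost only when $f$ or $1/f$ is unbounded.

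For such functions the known results concern special singularities. Tyrtyshnikov [21] estimated the number of outlying eigenvalues caused by zeros of finite order. Lu and Hurvich [15] obtained the cost $O(n\log^3n)$ for $f=|1-e^{i\theta}|^{\alpha}g$, with $|\alpha|<1$ and $g$ positive and suitably smooth. Chen, Hurvich and Lu [9] obtained $O(n\log^{5/2}n)$ for long-memory spectral densities.

Our main result settles the question for all nonnegative integrable $f\ne0$. The worst-case number of steps needed to halve the energy norm of the error is bounded in $n$ if and only if

$$[f]=\sup_I\Big(\frac1{|I|}\int_If\Big)\Big(\frac1{|I|}\int_I\frac1f\Big)<\infty, \tag{1}$$

where $I$ runs over the arcs of the circle. This is Muckenhoupt's condition $\mathcal A_2$. In particular, the costs in [9, 15] are reduced to $O(n\log n)$. We know of no earlier necessary and sufficient condition for a bounded number of steps.

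Sufficiency rests on the link between Lagrange interpolation and the weighted Hilbert transform, which is familiar from sampling theory and weighted polynomial inequalities, see [16, 17]. The main work is necessity. It is not enough to show that the condition numbers are unbounded, because conjugate gradients can remove large outliers at little cost [1]. Indeed, for zeros of even order the circulants of R. Chan, Yip and Ng [7] give convergence at a rate independent of $n$, although by Theorem 2 below no circulants give bounded condition numbers. We show that this cannot happen for $C_n$. If (1) fails, the spectrum of $C_n^{-1}A_n$ meets an unbounded number of the intervals $[2^i,2^{i+1})$.

In §2 we collect facts about the spectrum of $C_n^{-1}A_n$. Sufficiency is proved in §3. In §4 we derive a doubling inequality for $f$ from a bounded iteration count, and in §5 we complete the proof of the main theorem. Examples are given in §6.

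## 2 The Spectrum of $C_n^{-1}A_n$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $|\theta|$ be the distance from $\theta$ to $0$ in $\mathbb T$, and put $I(t,\ell)=[t-\ell,t+\ell]$. Throughout, $f\ge0$ is integrable and not zero almost everywhere, and $A_n$ has entries $\frac1{2\pi}\int fe^{-i(j-k)\theta}d\theta$. We write

$$f(E)=\int_Ef\,d\theta,\qquad \langle p,r\rangle=\int p\bar rf\,d\theta,\qquad \|p\|_f^2=\langle p,p\rangle,\qquad z=e^{i\theta}.$$

The notation $X\lesssim Y$ means $X\le CY$, with $C$ absolute unless stated otherwise. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

For $j$ modulo $n$, let $\theta_j=2\pi j/n$ and $z_j=e^{i\theta_j}$. The Lagrange polynomials for these nodes are

$$L_j(z)=\frac{z_j(z^n-1)}{n(z-z_j)}=e^{i(n-1)\theta/2}e^{i\theta_j/2}\,\frac{\sin(n\theta/2)}{n\sin((\theta-\theta_j)/2)}. \tag{2}$$

By Parseval's identity, for all complex $z$,

$$\sum_j|L_j(z)|^2=\frac1n\sum_{k=0}^{n-1}|z|^{2k}. \tag{3}$$

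Put $\gamma_j=\|L_j\|_f^2$, and define $B:\mathbb C^n\to L^2(f)$ and $G_n$ by

$$Bx=\sum_j\gamma_j^{-1/2}x_jL_j,\qquad G_n=B^*B.$$

The coefficient vectors of the $\sqrt nL_j$ form an orthonormal basis in which the circulants are the diagonal matrices. In this basis $A_n$ has entries $\frac n{2\pi}\langle L_k,L_j\rangle$, and $C_n$ is its diagonal part; compare [6]. Hence **$C_n^{-1}A_n$ is similar to the positive definite matrix $G_n$**.

We call $I_j=I(\theta_j,\pi/n)$ a *cell* and put $v_j=f(I_j)$. Since $|L_j|\ge2/\pi$ on $I_j$, we have $v_j\lesssim\gamma_j$. A *window* $J$ is a set of cyclically consecutive indices, and its *arc* is the union of its cells. We put

$$Q(J)=\frac1{|J|^2}\sum_{j\in J}v_j\sum_{j\in J}\frac1{v_j}.$$

By the Cauchy–Schwarz inequality, $Q(J)\le[f]$.

We need the following results on weights. Part (i) is due to Buckley [3] and Petermichl [18], and part (ii) to Hunt, Muckenhoupt and Wheeden [13].

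**Lemma 1** *(i) Let $w$ be a weight on $\mathbb R$, with $[w]$ defined as in (1). The Hardy–Littlewood maximal operator $\mathcal M$ and the Hilbert transform $\mathcal H$ have norms $\lesssim[w]$ on $L^2(w)$.*

*(ii) For a trigonometric polynomial $y$, let $y_+$ be its part with nonnegative frequencies. If $\|y_+\|_f\le K\|y\|_f$ for some $K$ and all $y$, then $[f]<\infty$.*

Let $q_n$ be the least number of preconditioned conjugate gradient steps that reduces the energy norm $(e^*A_ne)^{1/2}$ of every initial error $e$ by at least one half. An *octave* is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$. Let $s_n$ be the number of octaves that contain an eigenvalue of $G_n$.

**Lemma 2** *We have $s_n\lesssim q_n$.*

**Proof:** Write $q=q_n$. Choose one eigenvalue in each occupied octave. As initial error take the sum of corresponding eigenvectors of $C_n^{-1}A_n$, each of unit energy norm. The method produces a polynomial $p(\lambda)=\prod_i(1-\lambda/r_i)$ of degree at most $q$ for which the mean of $|p|^2$ over the chosen eigenvalues is at most $1/4$. Thus $|p|^2\le1/2$ on a set $X$ of at least $s_n/2$ of them.

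Let $\lambda_*=\min X$, and let $r_1$ be a root of least modulus. Then $|r_1|\le4q\lambda_*$, since otherwise $|p(\lambda_*)|\ge3/4$. If $\lambda\in X$ lies in none of the intervals $(|r_i|/2,2|r_i|)$, every factor of $p(\lambda)$ has modulus at least $1/2$. Hence $(\lambda/|r_1|-1)2^{1-q}\le1$, and $\lambda\le2^{q+2}q\lambda_*$. So $X$ meets $O(q)$ octaves. □

The next Lemma produces an eigenvalue of $G_n$, bounded on both sides, from local information. For $t\in\mathbb T$ and $\ell>0$, let

$$\omega_\ell(\theta)=\min\Big(1,\frac{|\theta|^2}{\ell^2}\Big),\qquad W_{t,\ell}(\theta)=\frac{\omega_\ell(\theta)\,\ell^2}{\ell^2+|\theta-t|^2},\qquad Z(t,\ell)=\int W_{t,\ell}f\,d\theta.$$

The factor $\omega_\ell$ is needed because $\theta=0$ is a node for every $n$. Note that $Z(t,\ell)/\ell^2$ is positive and nonincreasing in $\ell$. The proof uses the low displacement rank of Fourier transformed Toeplitz matrices, see [2, 12].

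**Lemma 3** *Let $\ell\le1$, $W=W_{t,\ell}$, and*

$$H=\big\|W^{1/2}B\,\mathrm{diag}(W(\theta_j)^{1/2})\big\|^2.$$

*Let $J$ be a window on which $W(\theta_j)\ge10^{-3}$. If the principal submatrix of $G_n$ on $J$ has nine eigenvalues that are at least $h>0$, then $G_n$ has an eigenvalue in $[h/2,\,CH^2/h]$, where $C$ is absolute.*

**Proof:** Let $\Omega=\mathrm{diag}(z_j)$, and let functions act on $L^2(f)$ by multiplication. By (2), $zB-B\Omega$ has rank at most one. The same then holds for $(z-w)^{-1}B-B(\Omega-w)^{-1}$ when $|w|\ne1$. Put

$$\sigma(z)=\frac{z-1}{z-1-\ell}\cdot\frac{\ell}{z-(1+\ell)e^{it}},\qquad\Sigma=\sigma(\Omega).$$

On the circle $|\sigma|^2\asymp W$, and both $\sigma$ and $\bar\sigma$ are products of two Möbius functions with poles off the circle. So $\sigma B-B\Sigma$ and $B^*\sigma-\Sigma B^*$ have rank at most two. It follows that

$$G_n\Sigma^4=(\Sigma B^*\sigma)(\sigma B\Sigma)+U,\qquad\operatorname{rank}U\le8,$$

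where the first term has norm $\lesssim H$.

By hypothesis there is a unit vector $x$ supported on $J$ with $x^*G_nx\ge h$ and $Ux'=0$, where $x'_j=\sigma(z_j)^{-4}x_j$ on $J$ and $x'_j=0$ elsewhere. Then $\|G_nx\|\le C_1H$ with $C_1$ absolute. Let $\Lambda=4C_1^2H^2/h$. If $[h/2,\Lambda]$ contained no eigenvalue, we would have

$$h\le x^*G_nx\le h/2+\|G_nx\|^2/\Lambda\le3h/4.\qquad\square$$

**Lemma 4** *Let $J$ have arc $I(t,\ell)$, and let $3J$ be the window with arc $I(t,3\ell)$. Suppose that $3|J|\le n/2$ and $Q(J')\le Q$ for all windows $J'\subset3J$. Then every unit vector $x$ supported on $J$ satisfies*

$$\int_{I(t,3\ell)}|Bx|^2f\lesssim Q^2,\qquad\quad|Bx(\theta)|^2\lesssim\frac1{n^2|\theta-t|^2}\sum_{j\in J}\frac1{v_j}\quad\text{for }\theta\notin I(t,3\ell).$$

**Proof:** Put $y_j=\gamma_j^{-1/2}x_j$, so that $\sum v_j|y_j|^2\lesssim1$. The second bound follows from (2) and the Cauchy–Schwarz inequality.

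For the first, label $3J$ by consecutive integers. Let $Y$ and $w$ equal $y_j$ and $v_j$ on $(j-\frac12,j+\frac12)$. Extend $Y$ to $\mathbb R$ by zero and $w$ by repeated reflection. Then $[w]\lesssim Q$. We have

$$L_j=-\frac{z^n-1}{2n}\Big(1+i\cot\frac{\theta-\theta_j}2\Big).$$

Moreover, for $\theta\in I_k$ and distinct $j,k\in3J$,

$$\frac1n\cot\frac{\theta-\theta_j}2=\frac1{\pi(k-j)}+O\Big(\frac1{(k-j)^2}+\frac1n\Big).$$

Hence $\sup_{I_k}|Bx|\lesssim|\mathcal HY(u)|+\mathcal MY(u)$ whenever $|u-k|\le1/4$. Square this, multiply by $v_k$, integrate in $u$ and sum over $k$. Lemma 1(i) gives the result. □

## 3 Generating Functions in $\mathcal A_2$.

**Theorem 1** *If $[f]<\infty$, then for every $n$ the eigenvalues $\lambda$ of $C_n^{-1}A_n$ satisfy $[f]^{-2}\lesssim\lambda\lesssim[f]^2$.*

**Proof:** Since $G_n$ has unit diagonal, the upper bound is trivial for $n<12$. Otherwise split the indices into twelve nearly equal windows. Their arcs have length $\asymp1$, and $f(\mathbb T)\sum_j1/v_j\le[f]n^2$. So Lemma 4 gives $\|Bx\|_f^2\lesssim[f]^2\|x\|^2$ on each window, and hence for all $x$.

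For the lower bound we must show that $\sum\gamma_j|p(z_j)|^2\lesssim[f]^2\|p\|_f^2$ for polynomials $p$ of degree less than $n$. Let $d_{jk}$ be one plus the cyclic distance between $j$ and $k$, and put

$$g_j=\sum_kv_kd_{jk}^{-2},\qquad m_k=n\int_{I_k}|p|\,d\theta,\qquad \rho_k=\int_{I_k}\frac{d\theta}f.$$

Then $\gamma_j\lesssim g_j\le d_{jk}^2g_k$.

Fix a smooth compactly supported $\varphi$ equal to one on $[0,1]$. The kernel $\sum_k\varphi(k/n)e^{ik\theta}$ reproduces $p$ and is $O(n(1+n|\theta|)^{-4})$. Therefore $|p(z_j)|^2\lesssim\sum_km_k^2d_{jk}^{-4}$, and

$$\sum_j\gamma_j|p(z_j)|^2\lesssim\sum_kg_km_k^2\le\sum_kn^2g_k\rho_k\int_{I_k}|p|^2f.$$

On $I_j$ we have $\mathcal M(1_{I_k}/f)\gtrsim n\rho_k/d_{jk}$. Lemma 1(i), applied to the periodic extension of $f$, gives $n^2\rho_k^2g_k\lesssim[f]^2\rho_k$. Thus $n^2g_k\rho_k\lesssim[f]^2$, as required. □

The standard Chebyshev bound for conjugate gradients now gives the following Corollary.

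**Corollary 1** *If $[f]<\infty$ and $0<\delta<1$, then $O([f]^2\log(2/\delta))$ steps reduce the energy norm of any initial error by the factor $\delta$. The implied constant is absolute.*

## 4 A Doubling Inequality.

We turn to necessity. We first show that $f$ cannot be much smaller on an arc than around it.

The idea is as follows. Between such an arc and a typical point of $f$ there is, at each scale, a place of transition. A gap in the lower part of the spectrum forces $f\,d\theta$ to be nearly atomic at that place. When $n$ is increased by a factor $T$, these atoms produce an eigenvalue between two positive powers of $T$. Different scales then occupy different octaves for one and the same $n$.

**Lemma 5** *Suppose that $s_n\le s$ for all $n$. Then there is a constant $D$ such that*

$$Z(t,\ell)\le D\,f(I(t,\ell))\qquad\text{whenever }0<2\ell\le|t|. \tag{4}$$

**Proof:** Suppose that no such $D$ exists. We construct sequences indexed by $k$ and pass to subsequences without renaming them.

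*Step 1. Arcs of small mass.* Put $S(\ell,r)=\int_{|\theta|\le r}\omega_\ell f$. From the definition of $Z$,

$$(\ell/|t|)^2S(\ell,r)\lesssim Z(t,\ell)\qquad\text{if }\ell,r\le|t|. \tag{5}$$

We find $t_k$ and $\ell_k\le|t_k|/2$ such that

$$f(I(t_k,\ell_k))\lesssim Z(t_k,\ell_k)/k, \tag{6}$$

together with numbers $g_k(i)\in[0,i]$, nondecreasing in $i=0,1,\dots$. There are two cases.

*Case A.* There is a constant $D_0$ such that

$$(\ell/|t|)^2S(\ell,|t|/4)\le D_0f(I(t,\ell))\qquad\text{whenever }0<2\ell\le|t|. \tag{7}$$

Then we obtain (6) from the failure of (4), and we put $g_k=0$.

*Case B.* There is no such constant. Choose $t$ and $L\le|t|/2$ with $(L/|t|)^2S(L,r_k)>kf(I(t,L))$, where $r_k=|t|/4$. By the weak type inequality for $\mathcal M$, there is $t_k\in I(t,L/2)$ such that

$$f(I(t_k,\ell))\lesssim(\ell/L)f(I(t,L))\qquad\text{for all }\ell\le L/2.$$

Since $S$ is bounded, some $\ell_k\in\{L/2,L/4,\dots\}$ maximizes $\ell S(\ell,r_k)$ over this set. Then $\ell_k\le r_k\le|t_k|/3$, and by (5),

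$$Z(t_k,\ell_k)\gtrsim\frac{\ell_k^2}{|t|^2}S(\ell_k,r_k)\ge\frac{\ell_kL}{2|t|^2}S(L,r_k)\ge\frac{k\ell_k}{2L}f(I(t,L)).$$

This gives (6). Put

$$g_k(i)=\log_2\frac{S(2^{-i}\ell_k,r_k)}{S(\ell_k,r_k)}.$$

The choice of $\ell_k$ shows that $g_k(i)\le i$.

*Step 2. The choice of scales.* There is an absolute $c_0>0$ such that, for all large $X$ and all $\theta$,

$$\max_{X\le n<2X}\sin^2\frac{n\theta}2\le\omega_{1/X}(\theta),\qquad\operatorname*{mean}_{X\le n<2X}\sin^2\frac{n\theta}2\ge c_0\,\omega_{1/X}(\theta). \tag{8}$$

The second bound is clear for $X|\theta|\le1$. It follows from Riemann sums for $1\le X|\theta|\le10\pi$, and from summing a geometric series for larger $|\theta|$.

Let $m_k=\lfloor\frac14\log_2k\rfloor$. For $1\le i\le m_k$, let *block* $i$ be the set of integers $n$ with $2^i\le n\ell_k<2^{i+1}$. Choose a block uniformly at random, and then $n$ uniformly in it. For each octave, consider the probability that it contains an eigenvalue of $G_n$. These probabilities sum to at most $s$, and we may assume that each converges as $k\to\infty$. The limits are summable. Hence there are a fixed $\varepsilon>0$ and numbers $\varepsilon_k\to0$ such that, for large $k$, the probability of an eigenvalue in $[\varepsilon_k,\varepsilon)$ is less than $c_0/40$.

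Call a block *bad* if $G_n$ has such an eigenvalue for a fraction at least $c_0/2$ of its members $n$, and *good* otherwise. At most $m_k/20$ blocks are bad.

We now argue as in Pliss's lemma [19]. Let $b_k(i)$ count the bad blocks among the first $i$, and let $i_k$ minimize

$$F(i)=g_k(i)+3b_k(i)-3i/2,\qquad0\le i\le m_k.$$

Since $F(m_k)\le-0.35\,m_k$ and $F(i)\ge-3i/2$, we have $i_k\to\infty$. For $u\le i_k$, the inequality $F(i_k)\le F(i_k-u)$ shows that

$$g_k(i_k)-g_k(i_k-u)\le3u/2. \tag{9}$$

It also shows that at most half of the blocks $i_k-u+1,\dots,i_k$ are bad. By a diagonal argument, there is an infinite set $\mathcal U$ of nonnegative integers such that, for each $u\in\mathcal U$, block $i_k-u$ is good for all large $k$. Put $h_k=2^{-i_k}\ell_k$.

*Step 3. A limit measure with finite support.* Let $R$ be a large power of two, to be chosen in terms of $\varepsilon$ only, and put $\eta=R^{-4}$. Fix $u\in\mathcal U$, and write

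$$T=2^uR,\qquad\ell=Th_k.$$

Then $\ell\to0$ and $\ell/\ell_k\to0$ as $k\to\infty$. For $a=1,\dots,10$ let $E_a=[2a,2a+1]$, and consider the continuous function

$$\Phi_k(t)=\min_a\frac{f(t+\ell E_a)}{Z(t,\ell)}.$$

Since $Z(t_k,\ell)\ge4^{-m_k}Z(t_k,\ell_k)$, (6) gives $\Phi_k(t_k)\to0$. Fix a Lebesgue point $t_*\ne0$ of $f$ with $f(t_*)>0$. There $Z(t_*,\ell)/\ell\to\pi f(t_*)$, so $\Phi_k(t_*)\to1/\pi$. Hence, for large $k$, there is $\tau=\tau_k$ with

$$|\tau|\ge\min(|t_k|,|t_*|),\qquad\Phi_k(\tau)=\eta.$$

In particular $|\tau|/\ell\to\infty$.

Write $Z=Z(\tau,\ell)$. We use the coordinate $\xi=(\theta-\tau)/\ell$, with $\theta-\tau\in(-\pi,\pi]$, and write $\xi_j$ for the coordinate of $\theta_j$. In this coordinate the measures $f\,d\theta/Z$ have mass $\lesssim1$ on $[-50,50]$. We may assume that they converge weakly on this interval to a measure $\nu$. Then $\nu(E_a)\ge\eta$ for every $a$.

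We claim that **the support of $\nu$ has at most $N$ points, where $N$ depends only on $R$**.

Block $i_k-u$ consists of the $n$ with $R\le n\ell<2R$. By (8), the numbers

$$\frac1Z\int\frac{\sin^2(n\theta/2)}{\omega_{\ell/R}(\theta)}\,W_{\tau,\ell}\,f\,d\theta$$

lie in $[0,1]$ and have mean at least $c_0$ over this block. So a fraction at least $c_0/2$ of them are at least $c_0/2$. Since the block is good, we can choose such an $n$ for which $G_n$ has no eigenvalue in $[\varepsilon_k,\varepsilon)$. As $\omega_\ell\le\omega_{\ell/R}$, this $n$ satisfies

$$\int\frac{\sin^2(n\theta/2)}{1+\xi^2}f\,d\theta\gtrsim Z.$$

We also have $\sin^2(n\theta/2)\le R^2\omega_\ell$. From (2) we obtain

$$\gamma_j\gtrsim\frac Z{R^2(1+\xi_j^2)}\quad\text{for all }j,\qquad\qquad\gamma_j\lesssim Z\quad\text{if }|\xi_j|\le30. \tag{10}$$

One of the arcs $\tau+\ell E_a$ has mass exactly $\eta Z$. Take three consecutive nodes in its middle third, the central one being $z_m$. Consider the two-dimensional space of polynomials $p=\sum y_jL_j$, summed over these nodes, with $\sum y_jz_j=0$. By (2),

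$$p=\sum y_jL_j\,\frac{z_j-z_m}{z-z_m}.$$

Off the arc, each fraction is $O(1/R)$. On the arc we use $|L_j|\le1$ and (10). This gives

$$\|p\|_f^2\lesssim(R^{-2}+\eta R^2)\sum\gamma_j|y_j|^2.$$

We fix $R$ so large that the corresponding vectors $x=(\gamma_j^{1/2}y_j)$ satisfy $x^*G_nx\le\frac\varepsilon4\|x\|^2$.

Let $x^0$ be the projection of such a unit vector $x$ onto the eigenvectors with eigenvalues below $\varepsilon_k$. The spectral gap gives $\|x-x^0\|\le1/2$. Put $P=Z^{1/2}Bx^0$. Since $x$ ranges over a two-dimensional space, we can choose it so that $P(w)=0$, where $w=(1+\ell)e^{i\tau}$. We have

$$\|P\|_f^2\le\varepsilon_kZ. \tag{11}$$

At one of the three nodes $|x^0_j|\ge1/4$, so $|P(z_j)|\gtrsim1$ there, by (10).

Lagrange interpolation of the polynomial $P/(z-w)$ gives

$$P(z)=(z-w)\sum_j\frac{P(z_j)}{z_j-w}L_j(z).$$

By (10), $|P(z_j)|/|z_j-w|\lesssim R|x^0_j|/\ell$. So by (3), the analytic functions $\xi\mapsto P(e^{i(\tau+\ell\xi)})$ are bounded on the complex disc $|\xi|<200$ by a constant depending only on $R$. A subsequence converges locally uniformly to a function $\phi$ with the same bound, and $|\phi|\gtrsim1$ at some point of $[2,21]$. By Jensen's formula, $\phi$ has at most $N=N(R)$ zeros in $[-50,50]$. By (11), $\int|\phi|^2d\nu=0$. This proves the claim.

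In particular, each $E_a$ contains a point $\zeta_a$ with $\nu(\{\zeta_a\})\ge\eta/N$.

*Step 4. Large eigenvalues.* From now on $n$ lies in block $i_k$, so that $T\le n\ell<2T$. This block does not depend on $u$. Implied constants may now depend on $R$ and $s$, but not on $T$ or $k$. We take $T$ large in terms of $R$ and $s$, and then $k$ large.

We first bound the influence of the origin. We claim that

$$(h_k/|\tau|)^2S(h_k,\ell)\lesssim T^{-1/2}Z. \tag{12}$$

In Case A, choose $\xi_*\in[0,1]$ with $\nu([\xi_*-1/T,\xi_*+1/T])=0$. Then $f(I(\tau+\ell\xi_*,h_k))=o(Z)$, and (7) shows that the left side of (12) is $o(Z)$.

In Case B, suppose first that $|\tau|\ge|t_k|$. By (9),

$$S(h_k,\ell)\le S(h_k,r_k)\le T^{3/2}S(\ell,r_k),$$

and (12) follows from (5). Otherwise $|\tau|\ge|t_*|$. Then the left side of (12) is $o(\ell^2)$, while $Z/\ell^2$ is bounded away from zero. This proves (12).

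Put $d=T^{-3/4}$. Suppose that $|\xi_j|\le30$ and that $\xi_j$ is at distance at least $d$ from the support of $\nu$. Split the integral defining $\gamma_j$ into three parts. The part $|\xi|\le50$ is $\lesssim Z/(Td)^2$ by weak convergence. The part $|\theta|\le\ell$ is $\lesssim T^{-1/2}Z$ by (8) and (12). The rest is $\lesssim Z/T^2$. Hence

$$\gamma_j\lesssim T^{-1/2}Z. \tag{13}$$

For $a\ne b$, the numbers $n\ell(\zeta_a-\zeta_b)/2$ run through an interval of length at least $T/2$ in equal steps that tend to zero. So there is $c_1>0$, depending only on $s$, such that

$$|\sin(n\ell(\zeta_a-\zeta_b)/2)|\ge2c_1\qquad\text{for all }a\ne b, \tag{14}$$

except for a fraction at most $1/(s+2)$ of the block. Let $n$ satisfy (14). Then $|\sin(n(\tau+\ell\zeta_a)/2)|\ge c_1$ for at least nine indices $a$, and we keep nine such indices.

For each of them, $(\zeta_a,\zeta_a+3(N+1)d)$ contains an interval $F_a$ of length $d$ at distance at least $d$ from the support of $\nu$. There are $\gtrsim T^{1/4}$ nodes $\xi_j\in F_a$. For these nodes, (2) gives $|L_j|\gtrsim T^{-1/4}$ at $\zeta_a$, and $|L_j|\lesssim1/T$ at $\zeta_b$ for $b\ne a$.

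Let $\psi_a\in L^2(f)$ be the normalized indicator of a neighbourhood of $\zeta_a$. We let the neighbourhood shrink so slowly with $k$ that its mass is $(\nu(\{\zeta_a\})+o(1))Z$. The nine functions $\psi_a$ are orthonormal. If $\psi=\sum\alpha_a\psi_a$ is a unit vector, choose $a$ with $|\alpha_a|\ge1/3$. The $L_j$ have Lipschitz constant $O(T)$ in $\xi$, so for $\xi_j\in F_a$,

$$|\langle\psi,L_j\rangle|\ge Z^{1/2}\big(cT^{-1/4}-C/T-o(1)\big)\gtrsim\gamma_j^{1/2},$$

where we used (13). Let $J=\{j:0\le\xi_j\le30\}$. We have shown that $\sum_{j\in J}|(B^*\psi)_j|^2\gtrsim T^{1/4}$ for every unit vector $\psi$ in a nine-dimensional space. Thus the submatrix of $G_n$ on $J$ has nine eigenvalues $\gtrsim T^{1/4}$.

The columns of $B$ are unit vectors, so in Lemma 3 we have $H\le\sum_jW_{\tau,\ell}(\theta_j)\lesssim T$. Therefore $G_n$ has an eigenvalue in

$$[c_2T^{1/4},\,C_2T^2], \tag{15}$$

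where $c_2,C_2>0$ depend only on $R$ and $s$.

Finally, choose $s+1$ large elements $u\in\mathcal U$, so far apart that no octave meets two of the intervals (15). Carry out Step 3 for all of them along a common subsequence. For large $k$, some $n$ in block $i_k$ satisfies (14) for all $s+1$ choices. For this $n$ we have $s_n\ge s+1$, a contradiction. □

## 5 The Main Theorem.

Suppose that $s_n$ is bounded. By a diagonal argument, there is an infinite set $\mathcal N$ of orders along which each octave is eventually occupied or eventually empty. Only finitely many octaves are eventually occupied. Hence there are $K>0$ and $\Lambda_n\to\infty$ such that

$$G_n\text{ has no eigenvalue in }(K,\Lambda_n]\qquad(n\in\mathcal N). \tag{16}$$

**Lemma 6** *If $s_n$ is bounded, then $1/f$ is integrable.*

**Proof:** Implied constants in this proof may depend on the constant $D$ of (4). We begin with three consequences of (4). First, for $j\ne0$,

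$$\gamma_j\asymp v_j\asymp\int_{I_j}\sin^2(n\theta/2)f\,d\theta>0. \tag{17}$$

Indeed, $|L_j|^2\lesssim W_{\theta_j,\pi/n}$ gives $\gamma_j\lesssim v_j$. The last comparison follows by applying (4) to the last quarter of $I_j$.

Second, there is $\beta\in(0,1)$ such that

$$f(I(t',\ell'))\gtrsim(\ell'/\ell)^{2-\beta}f(I(t,\ell))\qquad\text{if }|t|\ge10\ell,\ |t'-t|\le3\ell,\ \ell'\le\ell. \tag{18}$$

To see this, put $Y(r)=Z(t',r)/r^2$. For $r\le\ell$, comparison of the integrands gives

$$Y(r/2)-Y(r)\ge0.3\,f(I(t',r))/r^2\ge0.3\,Y(r)/D.$$

Thus $Y(\ell')\gtrsim(\ell/\ell')^\beta Y(\ell)$. Now use (4) and $Z(t',\ell)\gtrsim f(I(t,\ell))$.

Third, put $V(r)=\int_{|\theta|\ge r}|\theta|^{-2}f$, which is positive for $r\le\pi/2$ by (4). For $r\le\pi/3$,

$$r^2V(r)\lesssim Z(2r,r)\lesssim f([r,3r])\lesssim r^2(V(r)-V(3r)).$$

Decreasing $\beta$ if necessary, we get $V(r)\ge c_fr^{-\beta}$ for $r\le\pi/2$, with $c_f>0$. Hence

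$$f(I(t,|t|/20))\gtrsim|t|^2V(|t|/2)\gtrsim c_f|t|^{2-\beta}\qquad(t\ne0). \tag{19}$$

Call a window *admissible* if its arc $I(t,\ell)$ satisfies $|t|\ge10\ell$. Subwindows of admissible windows are admissible. We claim that **if $Q$ is large in terms of $D$, and some admissible window has $Q(J)>Q$, then $G_n$ has an eigenvalue $\lambda$ with $Q\lesssim\lambda\lesssim Q^3$**.

Take such a window $J$ with the least number $M$ of indices. Let $I(t,\ell)$ be its arc, and put $\Gamma=\sum_J1/v_j$. By (18), $v_j\gtrsim M^{-2}f(I(t,\ell))$ on $J$, so $M\gtrsim Q$. For a proper subwindow $J'$, minimality and (18) give

$$\sum_{J'}\frac1{v_j}\lesssim\Big(\frac{|J'|}M\Big)^\beta\frac{QM^2}{f(I(t,\ell))}\le\Big(\frac{|J'|}M\Big)^\beta\Gamma. \tag{20}$$

In particular each single term is at most $\Gamma/34$ when $Q$ is large. So $J$ splits into seventeen consecutive windows, each carrying at least $\Gamma/34$ of the sum. By (20), each has $\gtrsim M$ indices. Let $J_1,\dots,J_9$ be the alternate ones, with sums $\Gamma_a\asymp\Gamma$.

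Choose nine arcs $E'_b\subset[t+2\ell,t+3\ell]$ that are unions of cells and have lengths and mutual distances $\gtrsim\ell$. By (17) and (18),

$$\mu_b=\int_{E'_b}\sin^2(n\theta/2)f\,d\theta\gtrsim f(I(t,\ell)).$$

Using real representatives of the angles near $t$, put

$$p_a=\Gamma_a^{-1/2}\sum_{j\in J_a}v_j^{-1}e^{-i\theta_j/2}L_j,\qquad\psi_b=\mu_b^{-1/2}e^{i(n-1)\theta/2}\sin(n\theta/2)1_{E'_b}.$$

The $\psi_b$ are orthonormal. By (17), $p_a=Bx^{(a)}$, where the vectors $x^{(a)}$ have disjoint supports in $J$ and norms $\asymp1$. By (2),

$$\langle p_a,\psi_b\rangle=\frac{(\Gamma_a\mu_b)^{1/2}}n\,X_{ab},\qquad X_{ab}=\iint\frac{d\pi_a(\theta')\,d\pi'_b(\theta)}{\sin((\theta-\theta')/2)},$$

where $\pi_a$ and $\pi'_b$ are probability measures on the nodes of $J_a$ and on $E'_b$.

By multilinearity, $\det X$ is an average of the determinants $\det[1/\sin((\vartheta_b-\vartheta'_a)/2)]$, with $\vartheta'_a$ a node of $J_a$ and $\vartheta_b\in E'_b$. By Cauchy's formula, such a determinant equals, up to a fixed sign,

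$$\frac{\prod_{a<a'}\sin\frac{\vartheta'_a-\vartheta'_{a'}}2\ \prod_{b<b'}\sin\frac{\vartheta_b-\vartheta_{b'}}2}{\prod_{a,b}\sin\frac{\vartheta_b-\vartheta'_a}2}.$$

All of these have the same sign and modulus $\gtrsim\ell^{-9}$. Since $|X_{ab}|\lesssim1/\ell$, the least singular value of $X$ is $\gtrsim1/\ell$. Hence the submatrix of $G_n$ on $J$ has nine eigenvalues

$$\gtrsim\frac{\Gamma f(I(t,\ell))}{n^2\ell^2}\gtrsim Q.$$

It remains to bound the number $H$ of Lemma 3 for $W=W_{t,\ell}$. The index $0$ does not contribute, since $W(0)=0$. Partition the other indices into windows $J'$ with $|J'|\asymp\min(M,d(J'))$, where $d(J')$ is the cyclic distance from the index $0$. Take the windows so short that each one is either a single index or has an admissible triple $3J'$ with fewer than $M$ indices.

If $J'$ is a single index, then $\|W^{1/2}B1_{J'}\|\le1$. Otherwise let $I(t',\ell')$ be its arc. Then $W\le\omega_{\ell'}$, and minimality, Lemma 4 and (4) give

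$$\|W^{1/2}B1_{J'}\|^2\lesssim Q^2+\frac{Z(t',\ell')}{n^2\ell'^2}\sum_{J'}\frac1{v_j}\lesssim Q^2.$$

Moreover $\sum_{J'}\max_{j\in J'}W(\theta_j)\lesssim1$. Indeed, the windows with $d(J')\ge M$ have arcs of length $\asymp\ell$, over which $\ell^2/(\ell^2+|\theta-t|^2)$ is summable. Of the others there are $O(1)$ in each dyadic range of $d(J')$, and on them $\omega_\ell\lesssim(d(J')/M)^2$. Thus $H\lesssim Q^2$, and Lemma 3 proves the claim.

Fix $Q$ so large that the eigenvalue in the claim exceeds $K$. By (16), for all large $n\in\mathcal N$, every admissible window has $Q(J)\le Q$. Apply this to the cells that meet $I=I(t,|t|/20)$. The cell averages of $f$ converge to $f$ almost everywhere, so Fatou's lemma and (19) give

$$\int_I\frac{d\theta}f\le\frac{Q|I|^2}{f(I)}\lesssim\frac Q{c_f}|t|^\beta.$$

Summing over a geometric sequence of such arcs covering $\mathbb T\setminus\{0\}$ completes the proof. □

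**Theorem 2** *Let $f\ge0$ be integrable and not zero almost everywhere. The following statements are equivalent.*

*(a) The iteration counts $q_n$ for T. Chan's preconditioner are bounded.*

*(b) The number of octaves that meet the spectrum of $C_n^{-1}A_n$ is bounded.*

*(c) $[f]<\infty$.*

*(d) The ratio of the extreme eigenvalues of $C_n^{-1}A_n$ is bounded.*

*(e) There are Hermitian positive definite circulants $P_n$ for which the ratio of the extreme eigenvalues of $P_n^{-1}A_n$ is bounded.*

**Proof:** Lemma 2 gives (a)⇒(b), Theorem 1 gives (c)⇒(d), and the Chebyshev bound gives (d)⇒(a). Clearly (d)⇒(e). Conversely, if $\alpha P_n\le A_n\le\alpha'P_n$, then taking diagonal parts in the Fourier basis gives $\alpha P_n\le C_n\le\alpha'P_n$. So the ratio in (d) is at most $(\alpha'/\alpha)^2$. This argument is known for diagonal scaling, see [14].

It remains to prove (b)⇒(c). By Lemma 6, $1/f$ is integrable. Let $y=y_++y_-$ be a trigonometric polynomial, and let $n\to\infty$ in $\mathcal N$. For large $n$,

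$$p_n=y_++z^ny_-$$

is a polynomial of degree less than $n$ that agrees with $y$ at the nodes. So $p_n=Bx$ with $x_j=\gamma_j^{1/2}y(z_j)$. By (2) and (3), $\sum_j|y(z_j)|^2|L_j|^2\to|y|^2$ uniformly. Together with the Riemann–Lebesgue lemma, this gives

$$\|x\|^2\to\|y\|_f^2,\qquad\|p_n\|_f^2\to\|y_+\|_f^2+\|y_-\|_f^2.$$

Let $x'$ be the projection of $x$ onto the eigenvectors of $G_n$ with eigenvalues above $K$, and put $r_n=Bx'$. By (16),

$$\|p_n\|_f^2\le K\|x\|^2+\langle r_n,p_n\rangle,\qquad\|r_n\|_f\le\|p_n\|_f,\qquad\|x'\|^2\le\frac{\|p_n\|_f^2}{\Lambda_n}\to0. \tag{21}$$

Every Fourier coefficient of $r_n$ has modulus at most

$$\frac1n\sum_j\gamma_j^{-1/2}|x'_j|\lesssim\|x'\|\Big(\int\frac{d\theta}f\Big)^{1/2}\to0.$$

Hence $\langle r_n,g/f\rangle\to0$ and $\langle r_n,z^ng/f\rangle\to0$ for every trigonometric polynomial $g$. The functions $g/f$ are dense in $L^2(f)$, because trigonometric polynomials are dense in $L^2(1/f)$. Since $\|r_n\|_f$ is bounded, it follows that $\langle r_n,p_n\rangle\to0$.

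Thus (21) gives $\|y_+\|_f^2\le K\|y\|_f^2$ for all $y$, and Lemma 1(ii) gives (c). □

Necessity does not depend on measuring the error in the energy norm. The next Corollary covers, for instance, the Euclidean norm of the residual. Its proof uses a monotonicity property of restarted conjugate gradients due to Forsythe [11].

**Corollary 2** *Let a norm on $\mathbb C^n$ be given for each $n$. Suppose there is a $q$ such that, for all $n$ and all initial errors, the error after exactly $q$ steps is at most half the initial error in that norm. Then $[f]<\infty$.*

**Proof:** Fix $n$, restart the method every $q$ steps, and let $e_0,e_1,\dots$ be the errors at the restarts. Let $(\cdot,\cdot)_A$ be the energy inner product. Then $e_1$ is orthogonal to $(C_n^{-1}A_n)^ie_0$ for $1\le i\le q$. It follows that

$$(e_2,e_0)_A=(e_1,e_0)_A=(e_1,e_1)_A.$$

By the Cauchy–Schwarz inequality, the ratios $\|e_{m+1}\|_A/\|e_m\|_A$ are nondecreasing unless $e_1=0$. All norms on $\mathbb C^n$ are equivalent, so $\|e_m\|_A=O(2^{-m})$. Hence the first ratio is at most $1/2$, and $q_n\le q$. Now apply Theorem 2. □

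## 6 Examples.

*Power singularities.* Let

$$f(\theta)=g(\theta)\prod_{i=1}^m|\theta-t_i|^{\alpha_i},\qquad\alpha_i>-1,$$

where the $t_i$ are distinct and $g$ is measurable and lies between two positive constants. Then (1) holds exactly when every $\alpha_i<1$. In that case the system is solved to fixed relative accuracy in the energy norm in $O(n\log n)$ operations. This includes the functions of [9, 15], with no smoothness required of $g$. If some $\alpha_i\ge1$, the counts $q_n$ are unbounded.

*Continuous functions with zeros.* If $f$ is Lipschitz continuous and has a zero, then $1/f$ is not integrable, so the $q_n$ are unbounded. Among Lipschitz functions, the positivity assumed in [5] is therefore necessary even for linear convergence at a rate independent of $n$. Among continuous functions it is not, as $|\theta|^{1/2}$ shows. Integrability of $1/f$ is not sufficient: for $f=|\theta|\log^2(2\pi/|\theta|)$, the product in (1) over $[0,\ell]$ grows like $\log(1/\ell)$.

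*Dense singularities.* Coifman and Rochberg [10] showed that $(\mathcal M\mu)^\alpha$ satisfies (1) for every finite nonzero positive measure $\mu$ on $\mathbb T$ and every $|\alpha|<1$. If $\mu$ has a dense set of atoms and $\alpha\ne0$, then either this function or its reciprocal is essentially unbounded on every arc. The counts $q_n$ are nevertheless bounded.

All our statements concern exact arithmetic and the worst initial error. When (1) fails, Theorem 2 shows that $\sup_nq_n=\infty$, but it gives no rate of growth.
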